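\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bcd}{\beta_{CD}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\Large The Limit of Coordinate Descent for the Lasso Can Have an Infinite Influence Function under Exact Collinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent With exactly collinear predictors the lasso can have many solutions, and the estimate is whichever one the algorithm reaches. We study the solution reached by cyclic coordinate descent, started at zero and run to convergence with a fixed penalty parameter. For every $\gamma\in(0,1)$ we construct standardized normal predictors and an open set of regression parameters with the following property. A contamination of size $\epsilon$, at almost any point that obeys the same collinearities, moves the solution by the exact order $\epsilon^\gamma$. The influence function is therefore infinite. In the same models the estimator approaches its population value at the exact rate $n^{-\gamma/2}$. In a second example, with a fixed predictor matrix, the estimate is not differentiable in the response on a set of positive measure. We also show that, as long as the collinearities are kept fixed, the solution is always a locally H\"older continuous function of the second moments and is smooth on a dense open set.
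\end{abstract}

\section{Introduction}
\label{sec:Intro}

Let $X\in\R^{n\times p}$ be a matrix of predictors and $y\in\R^n$ a response. A lasso estimate \citep{Tibshirani} is any
\begin{align}
\hat\beta\in\argmin_{\beta\in\R^p}\ \frac1n\sum_{i=1}^n(y_i-x_i'\beta)^2+2\lambda\sum_{j=1}^p|\beta_j| .
\label{eq:lasso}
\end{align}
If the predictors satisfy exact linear relations, as indicator variables often do, the minimizer need not be unique, however large the sample is. All minimizers give the same fitted values, but they can select different variables \citep{RJT}. The algorithm then becomes part of the definition of the estimator. The standard choice is cyclic coordinate descent \citep{Fu,Friedman}, whose iterates converge also in the collinear case \citep{LuoTseng,Khare}.

\citet{OCA} used this algorithm to study robustness. They ran it at the population level, gave a recursion for the influence function of its iterates (their Lemma 5.2), and passed to the limit to find the influence function of the lasso (their Proposition 5.3). The result is finite at each contamination point and is zero for the coefficients that equal zero. They then derived asymptotic variances from it. Their recursion makes sense for collinear predictors, but the final formula inverts the second moment matrix of the selected variables. It is natural to ask whether the conclusions extend to the limit of the algorithm when the minimizer is not unique.

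The later results that we know of do not cover this case. \citet{Avella} developed influence functions for general penalized M-estimators. \citet{Bertrand} proved that the derivatives of the coordinate descent iterates converge if the solution is nondegenerate and the objective is strongly convex on its support. \citet{BPV} treated contractive algorithms, and showed that automatic differentiation of the heavy ball method can diverge. \citet{Scieur} quantified a temporary growth of the derivatives of first order methods. These negative results concern the iterates. The limit is a unique minimizer and is not affected by the way in which it is reached.

We show that the conclusions do not extend, and that the failure occurs in the limit itself. For every $\gamma\in(0,1)$ there are collinear normal predictors and an open set of regression parameters for which the limit from the starting value zero has a contamination bias of exact order $\epsilon^\gamma$ and a sampling error of exact order $n^{-\gamma/2}$. We also prove that some positive exponent is always attained, provided that the contamination respects the collinearities. So the worst possible behavior is a power law, and every exponent below the regular one occurs. The predictors are specially constructed: we show that the failure cannot hold on an open set of second moments.

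Section \ref{sec:Funct} defines the functional, and Section \ref{sec:Bias} bounds its bias under contamination. Section \ref{sec:IF} contains the results on the influence function. Section \ref{sec:Resp} treats a fixed predictor matrix and Section \ref{sec:ASV} random samples. The examples are built in Section \ref{sec:Constr}, and Section \ref{sec:Conc} discusses their limitations. Proofs are collected in the appendix.

\section{Functionals}
\label{sec:Funct}

We describe the collinearities by a fixed matrix $A\in\R^{d\times p}$ of rank $d$ with nonzero columns $a_1,\dots,a_p$, and write the predictor as $x=A'z$ with $z\in\R^d$. For a distribution $H$ of $(x,y)$ of this form, let
\begin{align*}
S=\mathbb{E}_H[zz'],\qquad m=\mathbb{E}_H[zy],\qquad \Sigma=A'SA=\mathbb{E}_H[xx'] .
\end{align*}
We always assume that $S$ is positive definite and that $\lambda>0$ is fixed. Norms without a subscript are Euclidean or spectral. Up to a constant, the population version of (\ref{eq:lasso}) minimizes
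\begin{align*}
\Phi(\beta)=\beta'\Sigma\beta-2m'A\beta+2\lambda\|\beta\|_1 .
\end{align*}
Coordinate descent starts at $\beta^0=0$. One \emph{sweep} performs the updates
\begin{align}
\beta_j\leftarrow\frac{\sign(h_j)\,(|h_j|-\lambda)_+}{\Sigma_{jj}},\qquad h_j=\Sigma_{jj}\beta_j+a_j'(m-SA\beta),
\label{eq:cd}
\end{align}
for $j=1,\dots,p$ in this order. With $\beta^t$ the value after $t$ sweeps, the functional of interest is
\begin{align*}
\bcd(H)=\bcd(S,m)=\lim_{t\to\infty}\beta^t .
\end{align*}
The estimator $\hat\beta_{CD}$ is its value at the empirical distribution.

The model distribution $H_0$ is given by
\begin{align}
y=x'\beta_0+e,\qquad x=A'z,\qquad z\sim\mathcal N(0,I_d),
\label{eq:model}
\end{align}
with $e\sim\mathcal N(0,\sigma^2)$ independent of $z$. Thus $S=I$ and $m=A\beta_0$. The predictors are standardized if the columns of $A$ are unit vectors. We contaminate the model by
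\begin{align*}
H_\epsilon=(1-\epsilon)H_0+\epsilon\,\delta_{(x_0,y_0)},\qquad x_0=A'z_0 .
\end{align*}
The contaminating point thus satisfies the same linear relations as the other observations.

\section{Bias under Contamination}
\label{sec:Bias}

The fit $A\bcd$ minimizes the strongly convex function $v'Sv-2m'v+2\lambda\min\{\|\beta\|_1:A\beta=v\}$ of $v$. It is therefore locally Lipschitz in $(S,m)$. For the coefficients we have a weaker bound.

\begin{prop}
\label{prop:holder}
Fix $A$, $\lambda$ and a compact set of pairs $(S,m)$ with $S$ positive definite. On this set, $\beta^t$ converges to a minimizer of $\Phi$, uniformly and at a geometric rate. Moreover, there are $\gamma>0$ and $C$ such that, on this set,
\begin{align*}
\|\bcd(S,m)-\bcd(\tilde S,\tilde m)\|\le C\big(\|S-\tilde S\|+\|m-\tilde m\|\big)^\gamma .
\end{align*}
\end{prop}

The geometric rate comes from the usual error bound argument \citep{LuoTseng,BNPS}, which we repeat in the appendix to get uniform constants. The proposition gives a contamination bias $O(\epsilon^\gamma)$ and a sampling error $O_P(n^{-\gamma/2})$, with an exponent that depends on the model.

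\section{The Influence Function}
\label{sec:IF}

The influence function of $\bcd$ at $(x_0,y_0)$ is the limit of $(\bcd(H_\epsilon)-\bcd(H_0))/\epsilon$ as $\epsilon\downarrow0$. Under collinearity the first-order conditions do not determine $\bcd$. The missing equations come from quantities that the algorithm conserves, much as for singular linear systems \citep{Keller}. Let $U$ be the strictly upper triangular part of $\Sigma$.

\begin{lemma}
\label{lemma:cons}
Let $F\subseteq\{1,\dots,p\}$ and suppose that $\sign(\beta_j^t)=\varsigma_j\neq0$ for all $j\in F$ and $t\ge t_0$. Then
\begin{align}
(\Sigma\bcd)_F=(A'm)_F-\lambda\varsigma_F,\qquad v'U\bcd=v'U\beta^{t_0}
\label{eq:cons}
\end{align}
for every $v$ with $Av=0$ and support in $F$. Given the coordinates of $\bcd$ outside $F$, these equations determine those in $F$.
\end{lemma}

\begin{prop}
\label{prop:generic}
For every $A$ there is a dense open set of pairs $(S,m)$ on which $\bcd$ is locally a smooth rational function with constant support. For every fixed $S$ there is a dense open set of vectors $m$ on which $\bcd(S,\cdot)$ is locally affine.
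\end{prop}

On the first of these sets the conclusions of \citet{OCA} remain true: the influence function exists, and it vanishes for the zero coefficients. Our main result shows that, for a given distribution of the predictors, a whole open set of regression parameters can be exceptional.

\begin{theorem}
\label{thm:IF}
Let $\gamma\in(0,1)$ and $\lambda>0$. There are $p$, a matrix $A\in\R^{19\times p}$ of rank $19$ with unit columns, and a nonempty open set $\mathcal B\subset\R^p$ with the following property in model (\ref{eq:model}). For every $\beta_0\in\mathcal B$, Lebesgue almost every $z_0$ and every $y_0$, there are $0<C_1<C_2$ such that
\begin{align*}
C_1\epsilon^\gamma\le\|\bcd(H_\epsilon)-\bcd(H_0)\|\le C_2\epsilon^\gamma
\end{align*}
for all sufficiently small $\epsilon>0$. The lower bound already holds for the subvector of coefficients that are zero at $H_0$.
\end{theorem}

For the ordinary lasso, the influence becomes large only when the outlier moves far away. Here it is infinite at almost every point of the support of the model, including points with a small residual. The theorem also shows that no exponent in Proposition \ref{prop:holder} works for all $A$, even if the rank is fixed at $19$.

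\section{Sensitivity to the Response}
\label{sec:Resp}

In Theorem \ref{thm:IF} the contamination acts through $S$. If only the response changes, Proposition \ref{prop:generic} confines irregular behavior to a nowhere dense set. The fitted values are Lipschitz in the response, so they are differentiable outside a null set. For the coefficients, the exceptional set need not be a null set.

\begin{theorem}
\label{thm:resp}
Let $\gamma>0$, $\lambda>0$ and $n=19$. There are $p$ and a matrix $X\in\R^{n\times p}$ with columns of norm $\sqrt n$ such that
\begin{align*}
\limsup_{\tilde y\to y}\frac{\|\hat\beta_{CD}(X,\tilde y)-\hat\beta_{CD}(X,y)\|}{\|\tilde y-y\|^\gamma}=\infty
\end{align*}
for all $y$ in a subset of $\R^n$ of positive Lebesgue measure.
\end{theorem}

In this example the sweeps iterate a sawtooth map. One coefficient records whether the orbit ever enters a shrinking window.

\section{Asymptotic Variance and Mean Squared Error}
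\label{sec:ASV}

We now draw $n$ independent observations from the model, without any contamination.

\begin{theorem}
\label{thm:rate}
Let $\gamma$, $\lambda$, $A$ and $\mathcal B$ be as constructed for Theorem \ref{thm:IF}, and let $\beta_0\in\mathcal B$. Then $n^{\gamma/2}\|\hat\beta_{CD}-\bcd(H_0)\|$ is bounded and bounded away from zero in probability as $n\to\infty$. Furthermore,
\begin{align*}
\liminf_{n\to\infty}\ n^{\gamma}\tr\Var(\hat\beta_{CD})>0 .
\end{align*}
\end{theorem}

Hence $n\tr\Var(\hat\beta_{CD})\to\infty$, and the mean squared error is not a squared bias plus a variance term of order $1/n$. This happens although $p$ is fixed, the data are normal and the fitted coefficients $A\hat\beta_{CD}$ converge at the rate $n^{-1/2}$.

\section{Construction of the Predictors}
\label{sec:Constr}

A coefficient that stays positive acts on the residual as an orthogonal projection. Many such coefficients together can apply any strict contraction. A coefficient that leaves zero and returns acts differently: it takes a part of the residual and gives it back one sweep later. We use these delayed returns to make a small perturbation grow while the residual decays. One further coefficient keeps a permanent record of the size reached by the perturbation. We first describe this mechanism abstractly and then translate it into predictors.

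\subsection*{Circuits}

The state of a \emph{circuit} consists of a register $w\in\R^4$, finitely many nonnegative numbers called cells, and a clock. The clock in sweep $t$ is
\begin{align*}
c(t)=\big(2^{-t/3}c_t,\ 2^{-t/3}c_{t+1},\ 2^{-t/3}c_{t+2},\ 4^{-t/3}\omega\big),
\end{align*}
where $c=(c_0,c_1,c_2,\omega)$ is a parameter and subscripts are read modulo $3$. Thus $c(t+1)=\Gamma c(t)$ for an invertible matrix $\Gamma$ of norm $2^{-1/3}$. Each sweep executes the same finite list of operations, of two kinds.
\begin{itemize}
\item A linear operation is $w\leftarrow Tw$, with a matrix $T$ of norm less than $1$.
\item A cell $B$ is attached to a coordinate $i$ and has a linear form $f_B$, its \emph{forcing}. Its operation is
\begin{align}
B\leftarrow\big(B+w_i+f_B(c(t))\big)_+,\qquad w_i\leftarrow w_i-\tfrac12\Delta B,
\label{eq:cell}
\end{align}
where $\Delta$ denotes the new value minus the old value.
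\end{itemize}
Each cell occurs once in the list, between two linear operations. We call the expression inside $(\cdot)_+$ the \emph{argument} of the cell.

\begin{lemma}
\label{lemma:circuit}
Let $R>0$, real numbers $s_i,b_i,\tilde b_i$ and linear forms $\varphi_i$ on $\R^4$ be given, $i=1,\dots,L$. There is a circuit, made of a \emph{memory} with cells $V_1,\dots,V_L,D$ followed by an \emph{amplifier}, and there are $\alpha,G>0$ and a neighborhood $\mathcal N$ of $(1,0,0,0)$, such that the following holds for every choice of $f_D$.
\begin{enumerate}
\item[(i)] Let $\Psi=\sum_i\tilde b_iV_i$. From any state, sweep $t$ replaces $D$ by $(D-\alpha^2\Delta\Psi+f_D(c(t)))_+$. The rest of the new state does not depend on $D$ or $f_D$.
\item[(ii)] Let $c\in\mathcal N$ and let all cells start at zero. Either start with sweep $0$, and let $u_0$ be $\alpha w_1$ plus a certain linear function of $c$, or start with sweep $1$ and $|w_1|<1$, and let $u_1=0$. From this index on, define
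\begin{align}
V_i^{(k)}=\big(s_iu_k+\varphi_i(c(3k))-2^{-k}G(c_1+c_2)\big)_+,\qquad u_{k+1}=\sum_ib_iV_i^{(k)} .
\label{eq:rec}
\end{align}
If $|u_k|\le R2^{-k}$ for all $k$, then $V_i^{(k)}$ is the value of $V_i$ after sweep $3k$. In every other update of a cell different from $D$, the argument in sweep $t$ has modulus at least $2^{-t/3}$, and its sign depends only on the cell and on $t$ modulo $3$. The cells of the amplifier have negative arguments if $3$ divides $t$.
\item[(iii)] Take any state after sweep $3k$ in which the cells of the amplifier are zero, and impose the signs from (ii) in the next three sweeps. In sweep $3k+1$ the memory passes the register $(\alpha u,0,0,0)$ to the amplifier, with $u=\sum_ib_iV_i$. For any value $u$ passed at this point, the state after sweep $3k+3$, apart from $D$, is determined by $u$ and the clock. Its cells $V_i$ are given by (\ref{eq:rec}) with $u_{k+1}=u$.
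\end{enumerate}
\end{lemma}

Imposing a sign means replacing $(\cdot)_+$ by the identity or by zero. The weights $b_i$ are arbitrary, so the recursion (\ref{eq:rec}) can be expanding although every linear operation is a contraction.

\subsection*{From circuits to predictors}

We first remove the forcing. Let a sweep have $N$ linear operations, and choose $\kappa<1$ with $\kappa^{-N}\|\Gamma\|<1$. After $l<N$ linear operations of sweep $t$, we encode register and clock by
\begin{align*}
\big(w,\ \eta^{-1}\kappa^l c(t)\big)\in\R^8 .
\end{align*}
Directly before and directly after the operation of a cell $B$ attached to $i$, we also add $f_B(c(t))$ to the $i$th coordinate of this code. The last linear operation leads to $(w,\eta^{-1}c(t+1))$. In terms of the code, a cell acts as in (\ref{eq:cell}) without forcing. A linear operation acts by a block triangular matrix, which does not depend on $t$, has diagonal blocks of norm less than $1$, and has an off-diagonal block of order $\eta$. We fix $\eta>0$ so small that all these matrices have norm less than $1$.

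The next lemma is a version of a known fact on products of projections \citep{KuoWu}.

\begin{lemma}
\label{lemma:proj}
If $T\in\R^{8\times8}$ and $\|T\|<1$, then $T\oplus0$ is a finite product of orthogonal projections onto hyperplanes of $\R^8\oplus\R^8$.
\end{lemma}

Let $e_1,\dots,e_{19}$ be the standard basis of $\R^{19}$. We go through the operations in order and write down the columns of $A$.
\begin{itemize}
\item We factor each linear operation by Lemma \ref{lemma:proj}. A projection with unit normal $v\in\R^{16}$ contributes the three columns
\begin{align}
(e_{18}-e_{17})/\sqrt2,\qquad(e_{17}+v)/\sqrt2,\qquad(e_{17}-v)/\sqrt2 .
\label{eq:triple}
\end{align}
\item A cell attached to $i$ contributes $(e_{17}+e_i)/\sqrt2$. The indices of these columns form the set $Z$.
\item Between the memory and the amplifier we insert the column $e_{19}$.
\end{itemize}
All columns are unit vectors. They satisfy $a_j'g=1$ for $g=\sqrt2\,e_{17}+2\sqrt2\,e_{18}+e_{19}$. We put
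\begin{align*}
r=m-\lambda g-SA\beta,\qquad E=S-I .
\end{align*}
The \emph{state of the algorithm} is the state of the circuit whose code is $(r_1,\dots,r_8)$ and whose cells are $\sqrt2\beta_Z$. For a nonempty bounded open set $\mathcal C\subset\R^8$ of initial codes, let
\begin{align*}
\mathcal O=\lambda g+\mathcal C\times(-1,1)^9\times(M,M+1)\times(1,2).
\end{align*}

\begin{lemma}
\label{lemma:track}
The matrix $A$ has rank $19$. If $M$ and then $\lambda$ are chosen large enough, there are $C$ and $q<1$ such that the following holds for all $m\in\mathcal O$ and all sufficiently small $\|E\|$.
\begin{enumerate}
\item[(i)] We have $\|r\|\le\lambda$ and $\beta\ge0$ throughout. Each coefficient outside $Z$ is at least $1/2$ from its first update on.
\item[(ii)] The $t$th sweep changes the state of the algorithm as a sweep of the circuit would, up to an error of at most $Cq^t\|E\|$.
\item[(iii)] If the code after $t$ sweeps is $O(2^{-t/3})$ for $t\le t_1$, and $\|E\|\le2^{-t_1/3}$, then $\|\bcd-\beta^{t_1}\|=O(2^{-t_1/3})$, uniformly in $t_1$.
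\end{enumerate}
\end{lemma}

For $S=I$ the algorithm thus runs the circuit exactly. The restriction to large $\lambda$ costs nothing, because multiplying $m$ and $\lambda$ by a positive number multiplies all iterates by that number. Theorems \ref{thm:IF} and \ref{thm:rate} both follow from the next estimate.

\begin{prop}
\label{prop:key}
For every $\gamma\in(0,1)$, the circuit and $\mathcal C$ can be chosen so that $\bcd(I,\cdot)$ is affine on $\mathcal O$, vanishes there in the coordinates $Z$, and the following holds. For each $m_0\in\mathcal O$ there are a nonzero linear form $\ell$ on the symmetric matrices and $0<C_1<C_2$ such that, for every $\tau>0$,
\begin{align}
C_1|\ell(E)|^\gamma\le\|\bcd(S,m)_Z\|\le\|\bcd(S,m)-\bcd(I,m)\|\le C_2|\ell(E)|^\gamma
\label{eq:key}
\end{align}
whenever $|\ell(E)|\ge\tau\|E\|$ and $(S,m)$ lies in a neighborhood of $(I,m_0)$ that depends on $\tau$.
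\end{prop}

\section{Conclusion}
\label{sec:Conc}

Under exact collinearity, the lasso solution selected by cyclic coordinate descent from zero is locally H\"older continuous in the second moments and smooth on a dense open set. Beyond that, the usual theory can fail. On an open set of regression parameters the influence function can be infinite, and the rate of convergence can be $n^{-\gamma/2}$ for any $\gamma\in(0,1)$.

The examples have clear limitations. They use very many predictors, some of them repeated, and we have not tried to minimize $p$ or the rank. They do not show that the effect is common in applications. They concern coefficients only, since the fit is Lipschitz. They also do not contradict the formula of \citet{OCA}, because the matrix inverted there is singular in our models.

Finally, we fixed the starting value, the order of the updates and the penalty parameter. We do not know whether the same rates occur when the algorithm is warm started along a path of penalty parameters.

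\appendix
\section*{APPENDIX - Proofs}

The three theorems rely on Section \ref{sec:Constr} and are proved last. Constants $C$ may change from line to line.

\begin{proof}[Proof of Proposition \ref{prop:holder}]
All constants are uniform on the compact set. The iterates lie in $\{\Phi\le0\}$, which is bounded because $\Phi(\beta)\ge2\lambda\|\beta\|_1-m'S^{-1}m$. Let $\beta^*$ be a minimizer and $\phi_t=\Phi(\beta^t)-\Phi(\beta^*)$. Optimality gives $\phi_t\ge(\beta^t-\beta^*)'\Sigma(\beta^t-\beta^*)$, so $\|A\beta^t-A\beta^*\|\le C\sqrt{\phi_t}$. Since $\phi_t$ is bounded, it follows that $\|\beta^t\|_1-\|\beta^*\|_1\le C\sqrt{\phi_t}$. The set of minimizers is
\begin{align*}
\mathcal P=\big\{\beta:\ A\beta=A\beta^*,\ \varsigma'\beta\le\|\beta^*\|_1\text{ for all }\varsigma\in\{-1,1\}^p\big\}.
\end{align*}
By \citet{Hoffman}, the distance to a nonempty polyhedron is at most a constant times the violation of its constraints, and the constant depends only on the constraint matrix. Hence $\dist(\beta^t,\mathcal P)\le C\sqrt{\phi_t}$.

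The first-order conditions of the single updates show that $2U(\beta^t-\beta^{t-1})$ is a subgradient of $\Phi$ at $\beta^t$. By convexity, $\phi_t\le C\|\beta^t-\beta^{t-1}\|\sqrt{\phi_t}$. Each update lowers $\Phi$ by at least $\Sigma_{jj}(\Delta\beta_j)^2$. Therefore
\begin{align*}
\phi_t\le C\|\beta^t-\beta^{t-1}\|^2\le C'(\phi_{t-1}-\phi_t).
\end{align*}
So $\phi_t$ and the steps decay geometrically, and $\|\beta^t-\bcd\|\le Cq^t$ for some $q<1$.

The update (\ref{eq:cd}) is Lipschitz in $(\beta,S,m)$ on the bounded set in question. If two pairs $(S,m)$ are at distance $\delta<1$, their $t$th iterates thus differ by at most $\Lambda^t\delta$, for some $\Lambda>1$. Their limits differ by at most $\Lambda^t\delta+2Cq^t$. Taking $t=\lceil\log(1/\delta)/\log(\Lambda/q)\rceil$ gives the claim with $\gamma=\log(1/q)/\log(\Lambda/q)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:cons}]
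For $t>t_0$, the first-order conditions of the updates in $F$ read
\begin{align*}
\big(\Sigma\beta^t+U(\beta^{t-1}-\beta^t)\big)_F=(A'm)_F-\lambda\varsigma_F .
\end{align*}
Letting $t\to\infty$ gives the first equation in (\ref{eq:cons}). Subtract that equation and multiply by $v'$. Since $v'\Sigma=0$, we get $v'U\beta^t=v'U\beta^{t-1}$, which gives the second equation.

Let $v$ be the difference of two solutions that agree outside $F$. The first equation gives $v'\Sigma v=0$, so $Av=0$. The second then gives $v'Uv=0$. Hence $\sum_j\Sigma_{jj}v_j^2=v'\Sigma v-2v'Uv=0$, and $v=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
Take a nonempty open set of pairs $(S,m)$, and a point in it where the support $F$ of $\bcd$ has maximal size. By continuity, the sign vector of $\bcd$ is constant near this point. By uniform convergence, Lemma \ref{lemma:cons} applies with one $t_0$ on a smaller neighborhood. The system (\ref{eq:cons}) for $(\bcd)_F$ has full column rank, and its coefficients are linear in $S$. Its solution is therefore smooth and rational in $S$, and affine in $(m,\beta^{t_0})$.

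The vector $\beta^{t_0}$ results from finitely many updates. For each of them in turn, we shrink the open set so that one of $h_j>\lambda$, $h_j<-\lambda$ and $|h_j|\le\lambda$ holds throughout. On the final set $\beta^{t_0}$, and hence $\bcd$, is smooth, rational and affine in $m$. So every nonempty open set contains one with the required property. The same argument applies with $S$ held fixed.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:circuit}]
\emph{The memory.} The cells $V_1,\dots,V_L,D$ are updated in this order, and all are attached to the fourth coordinate. Let $\bar w$ be the value of $w_1$ on entry. We choose the linear operations so that, just before the $i$th of these $L+1$ cells, the register is
\begin{align*}
\Big(2^{-i}\bar w,\ \ 2^{L+2-i}\alpha\sum_{l<i}b_l\Delta V_l,\ \ 2^{L+1-i}\alpha\sum_{l<i}\tilde b_l\Delta V_l,\ \ \iota_i\Big),
\end{align*}
with $\iota_i=\alpha s_i\bar w$ for $i\le L$ and $\iota_{L+1}=-\alpha^2\Delta\Psi$. After the update of $V_i$ we have $\Delta V_i=2(2^i\alpha s_iw_1-w_4)$. So the next register is indeed a linear function of the current one, and its matrix tends to $\diag(\frac12,\frac12,\frac12,0)$ as $\alpha\to0$. The matrix on entry tends to $\diag(\frac12,0,0,0)$. We fix $\alpha>0$ so that all these matrices have norm less than $1$. The memory ends with
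\begin{align*}
w\leftarrow(-w_2/2,0,0,0)=\Big(-\alpha\sum_lb_l\Delta V_l,\,0,\,0,\,0\Big).
\end{align*}
This discards the only coordinate changed by $D$, which proves (i).

\emph{The amplifier.} It has $J$ stages. A stage rotates $(w_1,w_2)$ by the angle $\vartheta=J^{-1/2}$, then updates $J'$ cells of type $P$ attached to $w_2$, and then $J'$ cells of type $Q$ attached to $w_1$. Before each cell the register is multiplied by a number $\kappa_0<1$. The rotation is merged with the first multiplication of its stage. For the moment we impose the following signs on the arguments:
\begin{center}
\begin{tabular}{c|ccc}
$t$ modulo $3$ & $V_i$ & $P$ & $Q$\\\hline
$0$ & not imposed & $-$ & $-$\\
$1$ & $-$ & $+$ & $-$\\
$2$ & $-$ & $-$ & $+$
\end{tabular}
\end{center}
Suppose that the amplifier is empty and receives $(\bar u,0,0,0)$ in sweep $3k+1$. In sweep $3k+2$ it receives $0$, since the $V_i$ do not change. As $\Gamma$ is invertible, its final $w_2$ in sweep $3k+2$ is a multiple of $\bar u$ plus a linear form in $c(3k+3)$, both independent of $k$. We claim that the multiple can be made arbitrarily large.

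To compute it, set the forcing to zero and $\kappa_0=1$. An empty cell with sign $+$ halves its coordinate. In the next sweep it has sign $-$ and adds back exactly what it removed. In the limit $J'\to\infty$, a group of cells with sign $+$ removes its coordinate completely. In sweep $3k+1$, stage $i$ is then entered with $(w_1,w_2)=(\bar u\cos^{i-1}\vartheta,0)$, and its $P$ cells remove $\bar u\cos^{i-1}\vartheta\sin\vartheta$. In sweep $3k+2$ the $Q$ cells reset $w_1$ to zero at each stage. So stage $i$ multiplies $w_2$ by $\cos\vartheta$ and then adds $\bar u\cos^{i-1}\vartheta\sin\vartheta$. The final value is
\begin{align*}
w_2=\bar u\,J\cos^{J-1}\vartheta\,\sin\vartheta,
\end{align*}
and the factor of $\bar u$ is of order $\sqrt J$. By continuity, we can choose $J$, then $J'$, then $\kappa_0<1$ so that the multiple exceeds $\alpha^{-2}$. We end the amplifier with $w\leftarrow(\kappa_1w_2,0,0,0)$, where $\kappa_1\in(0,1)$ makes the multiple exactly $\alpha^{-2}$.

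For $\bar u=\alpha u$, the memory is now entered in sweep $3k+3$ with $\bar w=u/\alpha+\chi(c(3k+3))$. Here $\chi$ is a linear form determined by the forcing of the amplifier. We put
\begin{align*}
f_{V_i}=\varphi_i-\alpha s_i\chi-G\cdot(\text{sum of the second and third coordinates}).
\end{align*}
This gives (\ref{eq:rec}) and (iii), with $u_0=\alpha w_1-\alpha\chi(c(0))$.

\emph{The signs.} It remains to choose the forcing so that the imposed signs are the true ones. First let $c=(1,0,0,0)$. The vectors $2^{t/3}c(t)$ then run through three different basis vectors. So we can prescribe $2^{t/3}f_B(c(t))$ separately for the three residues of $t$.

Under the imposed signs, the amplifier receives $-\alpha u_{k+1}$, $\alpha u_{k+1}$ and $0$ in sweeps $3k$, $3k+1$ and $3k+2$. By assumption these are $O(2^{-t/3})$. Go through the $P$ cells in order and then through the $Q$ cells. For each, choose the forcing at the residue with sign $+$ so large that its argument is at least $2\cdot2^{-t/3}$. This is possible because the rest of the argument depends only on the input and on earlier choices.

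All registers and cells of the amplifier are now $O(2^{-t/3})$. They do not depend on the forcing at the residues with sign $-$. We choose that forcing so negative that the corresponding arguments are at most $-2\cdot2^{-t/3}$. This fixes $\chi$. Finally, we take $G$ so large that the same bound holds for the $V_i$ at the residues $1$ and $2$, including the first sweep.

After multiplication by $2^{t/3}$, the arguments are given by finitely many continuous functions of the bounded quantities $2^ku_k$, the initial $w_1$ and $2^{t/3}c(t)$. Hence half of each margin remains for $c$ in a neighborhood $\mathcal N$. By induction over the operations, the circuit follows the imposed signs. This proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:proj}]
Let $v,\tilde v$ be orthonormal. Projecting their plane onto a line in it, while fixing the orthogonal complement, is a projection onto a hyperplane. Do this successively for lines that turn from $v$ to $\tilde v$, including these two. The product sends $\tilde v$ to $0$ and $v$ to $s\tilde v$, where $s$ is the product of the cosines of the turning angles. With $k$ equal angles, $s=\cos^k(\pi/2k)\to1$. With one right angle, $s=0$. By continuity every $s\in[0,1)$ occurs.

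Take a singular value decomposition $T=\sum_i s_i^2\tilde v_iv_i'$, with $0\le s_i<1$. First send each $v_i$ to $s_ie_{8+i}$, using eight mutually orthogonal planes. Then send each $e_{8+i}$ to $s_i\tilde v_i$ in the same way. The product is $T\oplus0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:track}]
Since $a_j'g=1$, we have $h_j=\Sigma_{jj}\beta_j+a_j'r+\lambda$. If $\beta_j\ge0$ and $\|r\|\le\lambda$, the update (\ref{eq:cd}) is therefore $\beta_j\leftarrow(\beta_j+a_j'r/\Sigma_{jj})_+$. We study the modified iteration
\begin{align}
\Delta\beta_j=\begin{cases}\max(a_j'r/\Sigma_{jj},-\beta_j)&j\in Z,\\ a_j'r/\Sigma_{jj}&j\notin Z,\end{cases}
\qquad r\leftarrow r-Sa_j\,\Delta\beta_j .
\label{eq:mod}
\end{align}
It starts from $r=m-\lambda g$ and does not otherwise involve $\lambda$. Once (i) is shown for it, it coincides with coordinate descent. Write $r=(\rho,\pi)\in\R^{16}\times\R^3$.

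First let $S=I$. The three columns (\ref{eq:triple}) replace $\rho$ by $\rho-vv'\rho$, and $(r_{17},r_{18})$ by $(0,(r_{17}+r_{18})/2)$. In particular, $r_{17}=0$ whenever the column of a cell is reached. With $B=\sqrt2\beta_j$, that column performs
\begin{align*}
B\leftarrow(B+\rho_i)_+,\qquad\rho_i\leftarrow\rho_i-\tfrac12\Delta B,\qquad r_{17}\leftarrow-\tfrac12\Delta B .
\end{align*}
The column $e_{19}$ only sets $r_{19}$ to zero. So a sweep acts on the state exactly as the circuit does, whatever the other coordinates of $r$ are.

As $\Delta B$ lies between $0$ and $\rho_i$, a cell does not increase $\|\rho\|$. Thus, for all nonnegative values of the cells, a sweep with $S=I$ satisfies
\begin{align}
\|\rho^{t+1}\|\le q_0\|\rho^t\|,\qquad\|\pi^{t+1}\|\le\tfrac12\|\pi^t\|+C\|\rho^t\|,
\label{eq:contr}
\end{align}
with $q_0<1$. A vector $r$ orthogonal to all columns would stay unchanged, so $A$ has rank $19$.

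For general $S$ we have $|\Delta\beta_j|\le\|r\|/\Sigma_{jj}$. A step (\ref{eq:mod}) therefore differs from the step with $S=I$, taken from the same $(r,\beta)$, by at most $C\|E\|\,\|r\|$. The steps are Lipschitz, so the same bound holds for a sweep. By (\ref{eq:contr}), a sweep with $S=I$ reduces $\|\rho\|+\delta\|\pi\|$ by a fixed factor if $\delta>0$ is small. This remains true for small $\|E\|$. Hence $\|r^{t+s}\|\le Cq^s\|r^t\|$ for some $q<1$. This gives (ii) and the bound $\|\bcd-\beta^t\|\le C\|r^t\|$.

After any sweep, the coordinates $r_9,\dots,r_{16}$ are $O(\|E\|)$. The second inequality in (\ref{eq:contr}) holds up to $O(\|E\|)$. Since $1/2<2^{-1/3}$, the assumptions of (iii) give $\|r^{t_1}\|=O(2^{-t_1/3})$, and (iii) follows.

For (i), split the steps of a coefficient belonging to (\ref{eq:triple}) into three parts. The first part is generated by the initial value of $r_{18}$. These steps are positive, and the first is at least a fixed multiple of $M$. The second part is generated by the initial $r_{17}$, by $\rho$ and by the cells. The third part consists of the errors due to $E$, and has total size $O(M\|E\|)$. By (\ref{eq:contr}), the second part has total size $O(1+M\|E\|)$. The constants here do not depend on $M$. The coefficient of $e_{19}$ equals the initial $r_{19}>1$ up to $O(M\|E\|)$. So all these coefficients are at least $1/2$ if $M$ is large and then $\|E\|$ is small. Finally, $r$ is uniformly bounded, and we take $\lambda$ above this bound.
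\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
\emph{The reference orbit.} Let $\nu=-2^{1/\gamma-1}$, so that $\nu<-1$ and $(2|\nu|)^\gamma=2$. Apply Lemma \ref{lemma:circuit} with
\begin{align*}
L=2,\qquad R=1,\qquad s=(1,-1),\qquad b=\tilde b=(\nu/2,-\nu/2),
\end{align*}
and with $\varphi_1=\varphi_2$ the first coordinate. Let $f_D$ be $-\theta$ times the sum of the first three coordinates, where $\theta>0$ is chosen below. We start with sweep $1$. The set $\mathcal C$ consists of the codes with $\|w\|<1$ and with $c$ in a small ball around $(1,0,0,0)$ inside $\mathcal N$. We take this ball so small that $c_0-G(c_1+c_2)>1/2$ and $1/2<c_0+c_1+c_2<2$.

For $S=I$, (\ref{eq:rec}) gives $u_k=0$ and $V_1^{(k)}=V_2^{(k)}>2^{-k-1}$ for all $k\ge1$. Thus $\Psi=0$ after each sweep, and $D$ stays zero with a strictly negative argument. No argument of a cell is zero, and their signs do not depend on $m\in\mathcal O$. Hence all iterates are affine in $m$, and so is their limit. All cells tend to zero.

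\emph{The unstable direction.} Let $Y_k$ be the state without $D$ after sweep $3k$ for the pair $(S,m)$, and $\bar Y_k$ the same for $(I,m)$. Along the reference orbit, the arguments of the cells other than $D$ have modulus at least $2^{-t/3}/2$. So there is $\delta>0$ such that three sweeps of the circuit keep the same signs when started within $\delta2^{-k}$ of $\bar Y_k$. They then act by a fixed linear map $W$.

The range of $W$ consists of states with an empty amplifier. On such states, by Lemma \ref{lemma:circuit}(iii), $W$ depends only on $\Psi$ and the clock. It multiplies $\Psi$ by $\nu$ and the clock by $\Gamma^3$. So $\nu$ is a simple eigenvalue of $W$, with an eigenvector $v$ satisfying $\Psi(v)=1$, and the other eigenvalues are $0$, $1/4$ and $1/2$. None of $\delta$, $W$ and $v$ depends on $\theta$. We set
\begin{align*}
\delta_1=\frac{\delta}{3\|v\|},\qquad\theta=\frac{\alpha^2\delta_1}{128\,\nu^2}.
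\end{align*}

Let $\xi_kv$ be the spectral projection of $Y_k-\bar Y_k$ for the eigenvalue $\nu$. Call $k$ \emph{regular} if $\|Y_i-\bar Y_i\|\le\delta2^{-i}$ for all $i<k$. We have $Y_0=\bar Y_0$. For regular $k\ge1$, Lemma \ref{lemma:track}(ii) gives $Y_k-\bar Y_k=W(Y_{k-1}-\bar Y_{k-1})+O(\|E\|)$. Summing geometric series, we find for regular $k$ and $i\le k$
\begin{align}
Y_k-\bar Y_k=\xi_kv+O(\|E\|),\qquad|\nu^{-k}\xi_k-\nu^{-i}\xi_i|\le C|\nu|^{-i}\|E\|,
\label{eq:xi}
\end{align}
with constants independent of $i$ and $k$.

Along the reference orbit no $h_j$ equals $\pm\lambda$. For fixed $i$, therefore, $i$ is regular and $\xi_i$ is a smooth function of $(S,m)$ near $(I,m_0)$. This function vanishes when $S=I$. Hence $\xi_i=\ell_i(E)+o(\|E\|)$ as $(S,m)\to(I,m_0)$, with a linear form $\ell_i$. By (\ref{eq:xi}), $\nu^{-i}\ell_i$ converges to a linear form $\ell$, with error $O(|\nu|^{-i})$.

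To see that $\ell\ne0$, take $m=m_0$ and $E=\epsilon(e_1e_{19}'+e_{19}e_1')$. Then all $\Sigma_{jj}$ equal $1$. For the columns other than $e_{19}$, the presence of $E$ in (\ref{eq:mod}) changes only $r_{19}$, by $O(\epsilon)$. The column $e_{19}$ subtracts $r_{19}(e_{19}+\epsilon e_1)$ from $r$. To first order, the only effect on the state is thus that $\epsilon r_{19}^0$ is subtracted from the input of the amplifier in sweep $1$, where $r_{19}^0\in(1,2)$ is the initial value. By Lemma \ref{lemma:circuit}(iii), $\Psi(Y_k)=-\nu^k\epsilon r_{19}^0/\alpha+O(\epsilon^2)$ for fixed $k\ge1$. Comparing with (\ref{eq:xi}) and letting $k\to\infty$ gives $\ell(E)=-\epsilon r_{19}^0/\alpha\ne0$.

\emph{The duration of the growth.} The case $E=0$ is trivial, so let $|\ell(E)|\ge\tau\|E\|>0$. Fix $i$ so large, depending on $\tau$, that the two errors of order $|\nu|^{-i}\|E\|$ above add up to at most $\tau\|E\|/4$. For $(S,m)$ near $(I,m_0)$ we then have
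\begin{align}
\frac12\le\frac{\xi_k}{\nu^k\ell(E)}\le\frac32\qquad\text{for all regular }k\ge i .
\label{eq:ratio}
\end{align}
Let $K$ be the largest integer with $|\nu|^K|\ell(E)|\le\delta_12^{-K}$. Then $2^{-K}$ lies between two positive multiples of $|\ell(E)|^\gamma$, which do not depend on $\tau$. Since $\gamma<1$, we have $K\|E\|=o(2^{-K})$. For regular $k$ with $i\le k\le K$, (\ref{eq:xi}) and (\ref{eq:ratio}) give
\begin{align*}
\|Y_k-\bar Y_k\|\le\tfrac12\delta2^{-k}+O(\|E\|)\le\delta2^{-k}.
\end{align*}
By induction, all $k\le K$ are regular.

\emph{The lower bound.} As $\nu<0$, one $k\in\{K-1,K\}$ has $\nu^k\ell(E)>0$. For this $k$, the maximality of $K$ gives
\begin{align*}
\Psi(Y_k)\ge\tfrac12|\nu|^{K-1}|\ell(E)|-O(\|E\|)\ge\frac{\delta_1}{4\nu^2}\,2^{-K}-O(\|E\|).
\end{align*}
We need no further control of the orbit. By Lemma \ref{lemma:circuit}(i), a sweep of the circuit from any state satisfies
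\begin{align*}
\Delta(D+\alpha^2\Psi)\ge f_D(\text{clock}).
\end{align*}
The errors in Lemma \ref{lemma:track}(ii) have sum $O(\|E\|)$. Since $\|\Gamma\|<1$, so do the deviations of the clock from $c(t)$. Also $\sum_{t>3K-3}|f_D(c(t))|\le16\,\theta\,2^{-K}$, and $D\ge0$. In the limit $t\to\infty$ we therefore have
\begin{align*}
D+\alpha^2\Psi\ge\Big(\frac{\alpha^2\delta_1}{4\nu^2}-16\theta\Big)2^{-K}-O(\|E\|)=\frac{\alpha^2\delta_1}{8\nu^2}\,2^{-K}-o(2^{-K}).
\end{align*}
The left side is a fixed linear form in $\bcd(S,m)_Z$. This proves the first inequality in (\ref{eq:key}). The second holds because $\bcd(I,m)_Z=0$.

\emph{The upper bound.} For $t\le3K$, the state without $D$ is $O(2^{-t/3})$. During sweeps $3k+1,\dots,3k+3$, with $k<K$, the changes of $\Psi$ are $O(|\xi_k|+\|E\|)$, because $\Psi$ vanishes on the reference orbit. Moreover $f_D(c(t))<0$. So after sweep $3K$,
\begin{align*}
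D\le C\sum_{k<K}\big(|\xi_k|+\|E\|\big)\le C2^{-K}+o(2^{-K}),
\end{align*}
where $C$ does not depend on $\tau$. Lemma \ref{lemma:track}(iii) now gives $\|\bcd(S,m)_Z\|\le C2^{-K}$. Finally, apply Lemma \ref{lemma:cons} with $t_0=1$ and with $F$ the complement of $Z$. The system (\ref{eq:cons}) has full column rank, and $\beta^1$ is Lipschitz in $S$. Hence
\begin{align*}
\|\bcd(S,m)-\bcd(I,m)\|\le C\big(\|E\|+\|\bcd(S,m)_Z\|\big)\le C2^{-K},
\end{align*}
which is the last inequality in (\ref{eq:key}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:IF}]
Take $A$ and $\mathcal O$ from Proposition \ref{prop:key}, with $\mathcal O$ rescaled to the given $\lambda$. The set $\mathcal B=\{\beta_0:A\beta_0\in\mathcal O\}$ is open, and it is nonempty because $A$ has rank $19$. With $m_0=A\beta_0$, the moments of $H_\epsilon$ satisfy
\begin{align*}
E=\epsilon(z_0z_0'-I),\qquad m=m_0+\epsilon(z_0y_0-m_0).
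\end{align*}
The matrices $z_0z_0'$ span the symmetric matrices. So $\ell(z_0z_0'-I)$ is a nonconstant polynomial in $z_0$, and it is nonzero almost everywhere. For such a $z_0$, the ratio $|\ell(E)|/\|E\|$ is positive and does not depend on $\epsilon$. The result follows from (\ref{eq:key}) and $\bcd(I,m)-\bcd(I,m_0)=O(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:resp}]
Choose an even integer $\Lambda$ with $(\Lambda/2)^\gamma>4$, and let $f(\zeta)=\dist(\Lambda\zeta,2\mathbb Z)$. On $[-1,2]$ we can write $f(\zeta)=2\sum_ib_i(\zeta-\tau_i)_+$ with finitely many terms. In Lemma \ref{lemma:circuit} we take $R=3$, all $s_i=1$ and $f_D=0$. For each term we use a cell with weights $(b_i,\tilde b_i)=(b_i,0)$ and with $\varphi_i(c(3k))=-2^{-k}c_0\tau_i$. We add three cells with $b_i=0$, with $\tilde b_i=1,-2,1$, and with
\begin{align*}
\varphi_i(c(3k))=-2^{-k}c_0/2+j\,4^{-k}\omega,\qquad j=1,0,-1,
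\end{align*}
respectively. We start with sweep $0$ and put
\begin{align*}
\mu=-G(c_1+c_2)/c_0,\qquad\zeta_k=2^ku_k/c_0+\mu,\qquad\omega_k=2^{-k}\omega/c_0 .
\end{align*}
Let $\mathcal C$ be the set of codes with $0<\zeta_0<1$ and $|w_2|,|w_3|,|w_4|<1$, and with $c$ in a nonempty bounded open subset of $\mathcal N$ on which $|c_0-1|<1/2$, $|\mu|<1/4$ and $0<\omega<c_0/8$.

The recursion (\ref{eq:rec}) becomes $\zeta_{k+1}=f(\zeta_k)+\mu$. Hence $\zeta_k\in[-1/4,5/4]$ and $|u_k|\le3\cdot2^{-k}$, as required. After sweep $3k$, the value of $\Psi$ is
\begin{align*}
\Psi_k=2^{-k}c_0\big(\omega_k-|\zeta_k-\tfrac12|\big)_+ ,
\end{align*}
and after the next two sweeps it is zero. So sweep $3k$ replaces $D$ by $(D-\alpha^2\Psi_k)_+$, sweep $3k+1$ adds $\alpha^2\Psi_k$, and sweep $3k+2$ leaves $D$ unchanged. Together they replace $D$ by $\max(D,\alpha^2\Psi_k)$. By Lemma \ref{lemma:track}, one coordinate of $\bcd(I,m)$ therefore equals
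\begin{align}
\frac{\alpha^2c_0}{\sqrt2}\ \sup_{k\ge0}\ 2^{-k}\big(\omega_k-|\zeta_k-\tfrac12|\big)_+ .
\label{eq:sup}
\end{align}

Fix all coordinates of $m\in\mathcal O$ except the first. Then $\zeta_0$ is a nonconstant affine function of $m_1$ and ranges over $(0,1)$. The map $f$ carries the uniform distribution on any interval of length one to the uniform distribution on $[0,1]$. So (\ref{eq:sup}) is positive only on a set of $\zeta_0$ of measure at most $\sum_k2\omega_k<1/2$. By Fubini's theorem, (\ref{eq:sup}) vanishes on a subset of $\mathcal O$ of positive measure.

Take a point of this subset. The image under $f$ of an interval of length $l$ has length at least $\min(1,\Lambda l/2)$. For large $k$, the closed interval of length $(2/\Lambda)^k$ centered at $\zeta_0$ is thus mapped onto $[\mu,1+\mu]$ after $k$ steps. It contains a starting point with $\zeta_k=1/2$. So a change in $m$ of size $O((2/\Lambda)^k)$ raises (\ref{eq:sup}) from zero to at least $\alpha^2\omega4^{-k}/\sqrt2$. By the choice of $\Lambda$, we have $4^{-k}(\Lambda/2)^{k\gamma}\to\infty$.

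Finally, take $X=\sqrt{19}\,A$. This is the sample with $z_i=\sqrt{19}\,e_i$, for which $S=I$ and $m=y/\sqrt{19}$. Rescaling $y$ gives the result for the prescribed $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $(S_n,m_n)$ be the empirical moments and $m_0=A\beta_0$. We have $m_n-m_0=O_P(n^{-1/2})$, and $\sqrt n(S_n-I)$ converges in distribution to a nondegenerate normal vector $\Xi$ in the space of symmetric matrices. So $N_n=\sqrt n\,\ell(S_n-I)$ has a normal limit with positive variance. The probability of $|\ell(\Xi)|\le\tau\|\Xi\|$ tends to zero with $\tau$, and the constants in (\ref{eq:key}) do not depend on $\tau$. With probability tending to one, therefore,
\begin{align*}
C_1|N_n|^\gamma\le n^{\gamma/2}\|(\hat\beta_{CD})_Z\|\le n^{\gamma/2}\|\hat\beta_{CD}-\bcd(I,m_n)\|\le C_2|N_n|^\gamma .
\end{align*}
Since $\bcd(H_0)_Z=0$ and $\bcd(I,m_n)-\bcd(H_0)=O_P(n^{-1/2})$, the first claim follows.

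The display also shows that $n^{\gamma/2}\|(\hat\beta_{CD})_Z\|$ is below $1$, and is above $2$, with probabilities that stay away from zero. Its variance is thus bounded below. As $\beta\mapsto\|\beta_Z\|$ is $1$-Lipschitz, this variance is at most $n^\gamma\tr\Var(\hat\beta_{CD})$.
\end{proof}

\end{document}
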